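# Shape sensitivities of all orders for peristaltic pumps of finite dissipation transporting rigid particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnet, Liu, Veerapaneni and Zhu derived a boundary-only adjoint formula for the first shape derivative of a peristaltic pump carrying one rigid particle in planar Stokes flow. Their derivation assumes smooth walls and a differentiable state. We prove the formula for the dissipation, net motion and flow rate, with any number of particles and for all rectifiable walls of finite dissipation, provided no contact occurs. These walls are the Weil–Petersson curves, which need not be Lipschitz. The functionals are real-analytic in the corresponding energy norm, and the Hessian of the dissipation is an explicit nonnegative form plus a compact one. On smooth walls, a single adjoint solution gives boundary-only derivatives of every order, and we write out the second. It follows that stationary pumps have real-analytic walls, and that globally optimal pumps exist for small prescribed displacements.

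## 1. Introduction

A wave travelling along the walls of a channel moves the fluid inside it, together with any suspended particles. Walker and Shelley [17] computed waves that pump a pure fluid at least cost, and Bonnet, Liu and Veerapaneni [3] recast the Stokes case in terms of boundary quantities. Particles make the problem harder, because the fluid domain then evolves in a way that depends on the design.

The closest earlier work is that of Bonnet, Liu, Veerapaneni and Zhu [4]. Its main result, the last proposition of [4, §3.3], expresses the first shape derivative for one particle through wall values of a forward and an adjoint flow. We know of no stronger result for this problem. It leaves three matters open. Differentiability of the state is assumed. The formula multiplies curvatures and tractions, so it requires more smoothness than the cost controls. Second derivatives are set aside as difficult to evaluate.

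For related viscous flows, analytic dependence on the geometry is known under deformations that are at least Lipschitz [8, 12]. Shape Hessians have been studied for steady drag [7]. In such problems the functional is usually differentiable only in a norm stronger than the one its Hessian controls [9].

This paper makes three contributions. First, we identify the walls of finite dissipation (Proposition 2). On this whole class, and for any number of particles, we prove that the pumping functionals are analytic (Theorem 5) and that the adjoint formula holds, as a limit of contour integrals (Theorem 9). We also remove a spurious term from the adjoint equation of [4] (Remark 6).

Second, on smooth walls we obtain boundary-only derivatives of every order from one adjoint solution (Theorem 8), including an explicit Hessian (Proposition 10). At every wall of finite dissipation we determine the Hessian up to a compact form, in the same norm in which analyticity holds (Theorem 11).

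Third, we apply these results to the optimization problem of [4]. Its stationary walls are real-analytic curves (Theorem 12), and it has a global minimizer for small prescribed displacements (Theorem 14).

The main device is to write the velocity in the rotating frame of a conformal map. Near the wall, the divergence and curl then depend *affinely* on the design. Weil–Petersson curves are studied in [2, 15], and their relation to moving frames in [14]. The holomorphic pressure–vorticity function is classical, and the regularity proof adapts Angenent's parameter trick [1].

Section 2 formulates the problem. Section 3 establishes the sensitivity results, Section 4 treats optimal shapes, and Section 5 concludes. Auxiliary proofs are in Appendix A.

## 2. Problem formulation

We use the wave frame and the non-dimensional variables of [4]. Points are written $z=x_1+ix_2\in\mathbb C/\mathbb Z$. Vectors are complex numbers, with $a\cdot b=\operatorname{Re}(\bar ab)$. We set $\partial=\frac12(\partial_1-i\partial_2)$, so that $2\partial v=\operatorname{div}v+i\operatorname{curl}v$. Dots denote time derivatives and primes denote shape derivatives. "Analytic" means real-analytic, and weak continuity is sequential.

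### 2.1. Formulation of the wall motion

**Wall geometry.** Let $S=\{\zeta=\xi+iy:y>0\}/\mathbb Z$ and $S_a=S\cap\{y<a\}$. Let $\mathcal H$ be the Hilbert space of functions
$$\varphi=\sum_{k\ge1}a_ke^{2\pi ik\zeta},\qquad \|\varphi\|^2=\int_S|\varphi_\zeta|^2=\pi\sum_k k|a_k|^2<\infty .$$
For $b\in\mathbb C$, let $Z[b,\varphi]$ be the primitive of $e^\varphi$ with $Z-\zeta\to b$ as $y\to\infty$. A *design* is an element $X=(b^\pm,\varphi^\pm)$ of the real Hilbert space $\mathcal X=(\mathbb C\times\mathcal H)^2$. It defines
$$Z^-=Z[b^-,\varphi^-],\qquad Z^+=-Z[b^+,\varphi^+],\qquad \Gamma^\pm=Z^\pm(\{y=0\}).$$
We call $X$ a *channel* if $Z^\pm:\overline S\to\mathbb C/\mathbb Z$ are injective and $\Gamma^+$ lies in the region $Z^-(S)$ above $\Gamma^-$. Then $\Sigma$ is the region between the walls, $\Gamma=\Gamma^+\cup\Gamma^-$, and $\ell^\pm$ are the wall lengths. We often drop $\pm$. Near a wall we identify functions of $z$ and of $\zeta$ through $z=Z(\zeta)$.

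**Lemma 1.** *(a) For $1\le r<\infty$, the map $\varphi\mapsto e^\varphi$ is holomorphic from $\mathcal H$ to the Hardy space of exponent $r$. It sends weakly convergent sequences to norm convergent ones. The function $Z[b,\varphi]-\zeta$ (in the uniform norm), the lengths $\ell^\pm$ and the area $|\Sigma|$ are analytic and weakly continuous in the design.*

*(b) For $y\le\frac12$, and for $v\in H^1(S_a)$ vanishing on $y=0$,*
$$y|\varphi_\zeta(\xi+iy)|\le\|\varphi_\zeta\|_{L^2(S_{2y})},\qquad \|v/y\|_{L^2(S_a)}\le2\|\nabla v\|_{L^2(S_a)}.\tag{1}$$

*(c) The channels form an open subset of $\mathcal X$.*

*Proof.* See Appendix A.1. ∎

**Wall motion.** Put $\tau=Z_\zeta/|Z_\zeta|$ and $n=-i\tau$. On $\Gamma$ these are the positively oriented tangent and the outward normal. The inextensible walls move with velocity $U\tau$, where $U=\pm\ell^\pm$ on $\Gamma^\pm$. Since $2i\partial_\zeta\operatorname{Im}\varphi=\varphi_\zeta$,
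$$|Z_\zeta|\,2\partial_z(\tau v)=2\partial_\zeta v+\varphi_\zeta v.\tag{2}$$

We say that a wall has *finite dissipation* if its velocity is the trace of an $H^1$ field, the trace being taken in the variable $\zeta$. The weak formulation requires this. The following variant of Bishop's characterization [2] shows that $\mathcal X$ omits no such wall.

**Proposition 2.** *Let $Z$ map $S$ conformally onto the region above a rectifiable simple closed curve that winds once around the cylinder. The curve has finite dissipation if and only if $\log Z_\zeta\in\mathcal H$.*

*Proof.* See Appendix A.2. ∎

**Rigid particle motion.** The $N$ particles are $B_j=c_j+e^{i\alpha_j}B_j^0$, where each $B_j^0$ is a bounded, simply connected $C^\infty$ domain with centroid $0$. Their configuration is $q=(c_j,\alpha_j)_j\in\mathbb R^{3N}$. It is *contact-free* if the closures $\overline{B_j}$ are embedded in $\Sigma$ and pairwise disjoint. The fluid then occupies $\Omega=\Sigma\setminus\bigcup\overline{B_j}$. On $\gamma_j=\partial B_j$, the normal $n$ points out of the fluid and $\tau=in$. For $V=(w_j,\varrho_j)_j$, we write $R_qV$ for the field equal to $w_j+i\varrho_j(z-c_j)$ on $\overline{B_j}$.

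### 2.2. Forward problem: PDE formulation

Let $f$ be the traction and $\varrho_j=\dot\alpha_j$. With $q(0)$ given and $p$ periodic, the flow satisfies
$$\begin{gathered}-\Delta u+\nabla p=0,\quad\operatorname{div}u=0\ \text{ in }\Omega,\qquad u=U\tau\ \text{ on }\Gamma,\qquad u=R_q\dot q\ \text{ on }\overline{B_j},\\ \int_{\gamma_j}f\,ds=0,\qquad\int_{\gamma_j}f\cdot i(z-c_j)\,ds=0.\end{gathered}\tag{3}$$

Set $\omega=\operatorname{curl}u$, $P=p-i\omega$ and $g=-Pn=\omega\tau-pn$. The momentum equation says that $P$ is holomorphic. For any smooth $P$ and $v$ on a smooth domain $E$, Green's formula reads
$$\int_{\partial E}g\cdot v\,ds=\int_E\big(\omega\operatorname{curl}v-p\operatorname{div}v-2\bar\partial P\cdot v\big).\tag{4}$$
On a smooth boundary, define the curvature by $\partial_s\tau=\kappa n$. The relations $\bar\partial P=0$, $2\partial u=i\omega$ and $f=-pn+2\bar n\,\bar\partial u$ give
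$$\partial_n\omega=\partial_sp,\qquad\partial_nu=\omega\tau+i\partial_su,\qquad f=g+2i\partial_su.\tag{5}$$
Thus $f_s:=f\cdot\tau$ equals $\omega+2U\kappa$ on $\Gamma$ and $\omega-2\varrho_j$ on $\gamma_j$. For every rigid field $r$,
$$\int_{\gamma_j}f\cdot r\,ds=\int_{\gamma_j}g\cdot r\,ds+2\varrho_j|B_j|\operatorname{curl}r.\tag{6}$$

### 2.3. Forward problem: weak formulation

Choose $a\le\frac14$ so that the collars $Z^\pm(\overline{S_{2a}})$ avoid each other and the particles. Let $\chi^\pm$ be smooth functions of $y$, equal to $1$ for $y\le a$ and to $0$ for $y\ge2a$. Put
$$u^D=\sum_\pm U\chi^\pm\tau,\qquad\mathcal V=\{v\in H^1_0(\Sigma):v=R_qV\text{ on the particles for some }V\}.$$
The weak form of (3) at a given instant is to find $u\in u^D+\mathcal V$ and $p\in L^2(\Omega)$, extended by zero, such that
$$\operatorname{div}u=0,\qquad\int_\Sigma(\omega\operatorname{curl}v-p\operatorname{div}v)=0\quad\forall v\in\mathcal V.\tag{7}$$
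We normalize $p$ by $\int p\chi_0=0$, where $\chi_0\in C_c^\infty(\Omega)$ has integral $1$ and is supported away from the collars.

**Lemma 3.** *For a channel and a contact-free configuration, the map*
$$(u,p,m)\mapsto\Big(v\mapsto\int_\Sigma(\operatorname{curl}u\operatorname{curl}v-p\operatorname{div}v),\ \ \operatorname{div}u-m\chi_0,\ \ \int p\chi_0\Big)$$
*is an isomorphism from $\mathcal V\times L^2(\Omega)\times\mathbb R$ onto $\mathcal V^*\times L^2(\Omega)\times\mathbb R$.*

*Proof.* See Appendix A.3. ∎

The field $u^D$ is tangent to the curves $y=\text{const}$, so $\int\operatorname{div}u^D=0$. The auxiliary unknown $m$ therefore vanishes, and (7) has a unique solution. Its particle velocities define an equation $\dot q=\Xi(X,q)$.

Fix $T>0$ and $q(0)$. Let $\mathcal O$ be the set of channels for which this equation has a contact-free solution on $[0,T]$. For $X\in\mathcal O$ we choose $a$ and $\chi_0$ independent of $t$.

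### 2.4. Objective functionals and optimization problem

**Dissipation and flux.** Their instantaneous values are
$$W=\frac12\int_\Sigma|\nabla u+\nabla u^{\mathsf T}|^2=\int_\Sigma|\nabla u|^2=\int_\Sigma\omega^2,\qquad C=\int_\Sigma u_1.\tag{8}$$
The three forms of $W$ differ by multiples of $\int\det\nabla u=\int\det\nabla u^D$. This integral vanishes, because in the variable $\zeta$ its integrand is a function of $y$ times $\partial_\xi\operatorname{Im}\varphi$. On smooth walls, $W=\int_\Gamma Uf_s\,ds=\int_\Gamma U\omega\,ds$.

**Functionals.** Let $G$ be analytic and $\mu,\nu\in\mathbb R$. A *pumping functional* is
$$J=G(q(T))+\int_0^T(\mu W+\nu C)\,dt.\tag{9}$$
Together with $|\Sigma|$, these include the three quantities studied in [4]: the dissipation $J_W=\int_0^TW\,dt$, the mass flow rate, and the net motion
$$D=\frac1N\sum_j\operatorname{Re}\big(c_j(T)-c_j(0)\big).$$
On $C^\infty$ walls we also consider the *generic functional*
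$$J=G(q(T))+\int_0^T\Big\{\int_\Gamma F\,ds+\nu C\Big\}dt.\tag{10}$$
Here $F$ is, on each wall, a smooth function of $(f,z,\tau,\kappa,\ell^\pm)$. We require that $\int_\Gamma F\,ds$ be unchanged when a constant is added to $p$, so that $\int_\Gamma\partial_fF\cdot n\,ds=0$. The choice $F=\mu Uf_s$ gives (9). The generic functional of [4] also allows a nonlinear density on the end section. We keep that density linear, as in every application made there.

**Optimization problem.** Given $A$ and $D_0$,
$$\text{minimize }J_W\text{ over }X\in\mathcal O\text{ subject to }|\Sigma|=A,\quad D=D_0,\quad\operatorname{Im}b^-=0.\tag{11}$$
The last condition excludes vertical translations. It replaces the pinning of one wall point in [4].

## 3. Shape sensitivities

We first construct shape transformations suited to the energy norm (Section 3.1) and prove analyticity (Section 3.2). We then derive the adjoint formulas (Section 3.3) and study second derivatives (Section 3.4).

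### 3.1. Shape transformations

Fix a channel $X_0$ and a contact-free $q_0$, and mark their associated objects by a subscript $0$. For $(X,q)$ nearby, let $A_j$ be the rigid displacement taking the $j$th particle from its position in $q_0$ to its position in $q$. Let $\chi_j$ be a cutoff equal to $1$ near $\overline{B_{j,0}}$. We take the supports of all cutoffs, including $\chi_0$, to be disjoint. On $\Sigma_0$, define $\psi=(\varphi-\varphi_0)\circ Z_0^{-1}$ and
$$\begin{aligned}\Psi&=\mathrm{id}+\sum_\pm\chi^\pm\,(Z-Z_0)\circ Z_0^{-1}+\sum_j\chi_j\,(A_j-\mathrm{id}),\\ \beta&=\sum_\pm\chi^\pm\operatorname{Im}\psi+\sum_j\chi_j\,(\alpha_j-\alpha_{j,0}).\end{aligned}$$
Since $\psi$ may be unbounded, $\Psi$ need not be Lipschitz. We transport fields, and define an operator $L$, by
$$\tilde u=e^{-i\beta}u\circ\Psi,\qquad\tilde p=\sqrt{\det\nabla\Psi}\;p\circ\Psi,\qquad L\tilde u=\sqrt{\det\nabla\Psi}\;(2\partial u)\circ\Psi.$$

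**Lemma 4.** *For $(X,q)$ near $(X_0,q_0)$, $\Psi$ is a diffeomorphism from $\Sigma_0$ onto $\Sigma$. The map $u\mapsto\tilde u$ sends $\mathcal V$ isomorphically onto $\mathcal V_0$, and $u^D+\mathcal V$ onto $\sum U(X)\chi^\pm\tau_0+\mathcal V_0$. The operator*
$$L:\ \mathcal V_0\oplus\operatorname{span}_{\mathbb R}(\chi^\pm\tau_0)\to L^2(\Sigma_0)$$
*depends analytically on $(X,q)$ in operator norm.*

*Proof.* In the collars $Z_0(S_a)$, the map $\Psi=Z\circ Z_0^{-1}$ is conformal, with $\Psi_z=e^\psi$. On the compact remainder of $\Sigma_0$, the pair $(\Psi,\beta)$ is analytic in $(X,q)$ with values in $C^1$, and is close to $(\mathrm{id},0)$. So $\Psi$ has positive Jacobian. It maps each wall homeomorphically onto the new wall, so its degree is $1$ on $\Sigma$ and $0$ off $\overline\Sigma$. Being open, it is a bijection onto $\Sigma$.

Composition with $\Psi$ changes Dirichlet integrals by a bounded factor. Multiplication by $e^{\pm i\beta}$ is bounded on $H^1_0$ by (1). Rigid fields on the particles are sent to rigid fields, and $\tau\circ\Psi=e^{i\beta}\tau_0$ in the collars. This proves the statements about the spaces.

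In the collars, the computation (2) gives
$$Lv=2\partial v+\psi_zv.\tag{12}$$
This is affine in $\varphi$. Moreover $\|\psi_z\tau_0\|_{L^2}\le\|\varphi-\varphi_0\|$, and by (1), $\|\psi_zv\|_{L^2}\le2\|\varphi-\varphi_0\|\,\|\nabla v\|_{L^2}$ for $v\in\mathcal V_0$. On the remainder, the coefficients of $L$ are analytic with values in $L^\infty$. ∎

### 3.2. Shape dependence of the forward solution

**Theorem 5.** *The set $\mathcal O$ is open in $\mathcal X$. The trajectory $q\in C^1([0,T])$ and every pumping functional are analytic on $\mathcal O$. Each point of $\mathcal O$ is the centre of a closed ball on which $q(t)$ and $\int_0^TC\,dt$ are weakly continuous and $J_W$ is weakly lower semicontinuous.*

*Proof.* By Lemma 4, problem (7) amounts to finding $\tilde u\in\sum U(X)\chi^\pm\tau_0+\mathcal V_0$, $\tilde p\in L^2(\Omega_0)$ and $m\in\mathbb R$ with
$$\int_{\Sigma_0}(\tilde p-i\tilde\omega)\cdot Lv=0\quad\forall v\in\mathcal V_0,\qquad\operatorname{Re}L\tilde u=m\chi_0,\qquad\int\tilde p\chi_0=0,\tag{13}$$
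where $\tilde\omega=\operatorname{Im}L\tilde u$. This linear system is analytic in $(X,q)$, and it is invertible at $(X_0,q_0)$ by Lemma 3. Hence $\tilde u$, $\tilde p$, $\Xi$ and $W=\|\tilde\omega\|_{L^2}^2$ are analytic. So is
$$C=\operatorname{Re}\int_{\Sigma_0}e^{i\beta}\det\nabla\Psi\;\tilde u,$$
because in the collars the weight is $e^{(3\psi+\bar\psi)/2}$, which is analytic in $L^2$ by Lemma 1(a).

Now apply the analytic implicit function theorem to $q(t)=q(0)+\int_0^t\Xi(X,q)$. Its linearization in $q$ is an invertible Volterra operator. This proves openness and analyticity.

Next let $X_n\rightharpoonup X$ and $q_n\to q$ in a small closed ball about $(X_0,q_0)$. The solutions of (13) and the operators $L_n$ are bounded, and the coefficients of $L_n$ converge locally uniformly in $\Sigma_0$. Along any weakly convergent subsequence we therefore have $L_n\tilde u_n\rightharpoonup L\tilde u$. Also $L_nv\to Lv$ strongly for compactly supported $v\in\mathcal V_0$, and such $v$ are dense. So the limit solves (13). By uniqueness, $\tilde u,\tilde p,\tilde\omega$ converge weakly along the whole sequence. Thus $\Xi$ and, by Lemma 1(a), $C$ converge, while $W$ is lower semicontinuous.

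Finally, cover the base trajectory by finitely many such balls, and shrink the ball of designs accordingly. The trajectories of a weakly convergent sequence of designs are uniformly Lipschitz. Every uniform limit solves the limiting equation, so they converge uniformly. Dominated convergence and Fatou's lemma finish the proof. ∎

### 3.3. Shape derivatives of a generic functional

**Adjoint problem.** At each time, $(\hat u,\hat p)$ is a Stokes flow in $\Omega(t)$ such that
$$\hat u=\partial_fF\ \text{ on }\Gamma,\qquad\hat u\text{ is rigid on each }\overline{B_j},\qquad\hat p_0:=\hat p-\nu x_1\text{ is periodic}.$$
Its angular velocities are $\hat\varrho_j$. Its forces and torques
$$\mathsf F_j=\int_{\gamma_j}\hat f\,ds,\qquad\mathsf M_j=\int_{\gamma_j}\hat f\cdot i(z-c_j)\,ds,\qquad\lambda=(\mathsf F_j,\mathsf M_j)_j,$$
evolve backwards from $\lambda(T)=-\nabla G(q(T))$ according to
$$\dot{\mathsf F}_j=i\varrho_j\mathsf F_j-\int_{\gamma_j}f_s\hat f_s\,n\,ds,\qquad\dot{\mathsf M}_j=-\int_{\gamma_j}f_s\hat f_s\;n\cdot i(z-c_j)\,ds.\tag{14}$$

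For given $\lambda$, the pair $(\hat u,\hat p_0)$ solves (7) with right-hand side $\lambda\cdot V-\nu\int_\Sigma v_1$. For a pumping functional the wall condition is $\hat u\in\mu u^D+\mathcal V$, which makes sense on every channel. Lemma 3 gives a unique solution, affine in $\lambda$. As in Theorem 5, its transport depends continuously on $(X,q,\lambda)$. The transport is rigid near the particles, so local elliptic regularity makes $f_s$ and $\hat f_s$ continuous in these parameters too. Hence (14) is a linear differential equation with continuous coefficients. The adjoint solution exists, is unique, and depends continuously on $(X,t)$.

**Remark 6.** For $N=1$, (14) agrees with the adjoint evolution in [4, §3.4] (arXiv version), except that the torque equation there contains the further term $\hat\varrho\int_\gamma f\cdot z\,ds$. That term changes by $2c\hat\varrho|B|$ when a constant $c$ is added to $p$, and it must be omitted. It arises because a rigid test field that is convected without being rotated does not stay rigid.

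**Shape derivatives using the adjoint solution.** Let $\Gamma_\eta$ be a smooth family of $C^\infty$ walls through a design in $\mathcal O$, with normal velocity $h$ at $\eta=0$. The argument of Theorem 5, with smooth diffeomorphisms near the walls, combines with elliptic regularity [11, Ch. IV] to show that $q_\eta,u_\eta,P_\eta$ are smooth in all variables up to the boundary.

Extend $P_\eta$ and $\hat P$ smoothly across the boundary. Derivatives in $\eta$ are taken at fixed $z$, and the adjoint solution is always that of $\eta=0$. We write $\int_{E_\eta-E}$ for $\int_{E_\eta\setminus E}-\int_{E\setminus E_\eta}$. The sign $\equiv$ means equality up to $O(\eta^k)$ for every $k$.

**Lemma 7.** *The functional (10) satisfies*
$$J(\Gamma_\eta)\equiv G(q_\eta(T))+\int_0^T(\mathcal A_\eta+\mathcal B_\eta)\,dt,\tag{15}$$
*where, with $\Phi_{j,\eta}=(\omega_\eta-2\varrho_{j,\eta})(\hat\omega-2\hat\varrho_j)$,*
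$$\begin{aligned}\mathcal A_\eta&=\int_{\Gamma_\eta}(F+U_\eta\hat\omega)\,ds+\int_\Gamma P_\eta n\cdot\hat u\,ds-\int_{\Sigma_\eta-\Sigma}\omega_\eta\hat\omega,\\ \mathcal B_\eta&=\lambda\cdot\dot q_\eta+\sum_j\Big\{\int_{B_{j,\eta}-B_j}\Phi_{j,\eta}-\varrho_{j,\eta}\,\mathsf F_j\cdot i(c_{j,\eta}-c_j)\Big\}.\end{aligned}$$

*Proof.* The functions $\bar\partial\hat P$ and $\bar\partial P_\eta$ vanish on $\overline\Omega$ and $\overline{\Omega_\eta}$ respectively. They are therefore $\equiv0$ within distance $O(\eta)$ of these sets. We suppress the index $j$, and let $r_\eta$ and $\hat r$ be the forward and adjoint rigid fields of a particle.

Apply (4) to $(\hat P-\nu x_1,u_\eta)$ on $\Omega_\eta$, and use $\int_{\gamma_\eta}x_1\,n\cdot r_\eta=-\int_{B_\eta}u_{\eta,1}$. Then apply it to $(P_\eta,\hat u)$ on $\Omega$. This gives
$$\begin{aligned}\int_{\Omega_\eta}\omega_\eta\hat\omega&\equiv\int_{\Gamma_\eta}U_\eta\hat\omega+\sum\int_{\gamma_\eta}\hat g\cdot r_\eta-\nu C_\eta,\\ \int_\Omega\omega_\eta\hat\omega&\equiv-\int_\Gamma P_\eta n\cdot\hat u-\sum\int_\gamma P_\eta n\cdot\hat r.\end{aligned}\tag{16}$$
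Move each particle integral to the other contour by (4), and then use (6). The forward flow has no force or torque on $\gamma_\eta$, and $r_\eta=R_q\dot q_\eta-i\varrho_\eta(c_\eta-c)$. Hence
$$\begin{aligned}\sum\int_{\gamma_\eta}\hat g\cdot r_\eta&\equiv\lambda\cdot\dot q_\eta-\sum\Big\{\varrho_\eta\mathsf F\cdot i(c_\eta-c)+4|B|\varrho_\eta\hat\varrho+2\varrho_\eta\int_{B_\eta-B}\hat\omega\Big\},\\ -\int_\gamma P_\eta n\cdot\hat r&\equiv-4|B|\varrho_\eta\hat\varrho+2\hat\varrho\int_{B_\eta-B}\omega_\eta.\end{aligned}$$
Subtract the two lines of (16), use $\int_{B_\eta-B}1=0$, and solve for $\nu C_\eta$. Substitution in (10) gives (15). ∎

Put $\mathcal N=\partial_n-\kappa$. Let $F^1$ be the derivative of $F$ along $z+\eta hn$ at fixed $f$, and note that $U'=\mp\int_{\Gamma^\pm}\kappa h\,ds$.

**Theorem 8.** *For every $k\ge1$, the $k$th derivative of $J(\Gamma_\eta)$ at $0$ is obtained by differentiating (15) and discarding the terms that contain $q^{(k)}$, $\dot q^{(k)}$ or $P^{(k)}$. The result involves the flows only through boundary values and tangential derivatives of the adjoint solution and of the forward sensitivities of order less than $k$. In particular,*
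$$\begin{aligned}J'=\int_0^T\!\!\int_\Gamma\Big\{&F^1-\kappa(F-\hat u\cdot f)h-\partial_s\hat u\cdot\big[(Ph+2U\partial_sh)\tau-2U'n\big]\\&+U'\hat\omega+(U\mathcal N\hat\omega-\omega\hat\omega)h\Big\}\,ds\,dt.\end{aligned}\tag{17}$$
*For a pumping functional, with $\sigma=\mu\omega+\hat\omega$,*
$$J'=\int_0^T\!\!\int_\Gamma\big\{U'\sigma+(U\mathcal N\sigma-\omega\hat\omega)h\big\}\,ds\,dt.\tag{18}$$

*Proof.* The swept regions in (15) are empty at $\eta=0$. Their integrals thus have $k$th derivatives that are boundary integrals, with at most $k-1$ derivatives on the integrand.

On $\Gamma_\eta$ we have $f_\eta=-P_\eta n_\eta+2U_\eta\kappa_\eta\tau_\eta$. So the terms containing $P^{(k)}$ sum to $\int_\Gamma(\hat u-\partial_fF)\cdot P^{(k)}n\,ds=0$. The terms containing $q^{(k)}$ or $\dot q^{(k)}$ sum to
$$\nabla G\cdot q^{(k)}(T)+\int_0^T\Big\{\lambda\cdot\dot q^{(k)}-\sum_j\Big[\int_{\gamma_j}f_s\hat f_s\,n\cdot R_qq^{(k)}ds+\varrho_j\mathsf F_j\cdot ic_j^{(k)}\Big]\Big\}dt.$$
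By (14), the integrand is the time derivative of $\lambda\cdot q^{(k)}$. The sum vanishes by the final condition and $q^{(k)}(0)=0$. The functions $\hat P$ and $P^{(l)}$ are holomorphic, so all their spatial derivatives are obtained by iterating $\bar\tau\partial_s$.

For (17), take $z_\eta=z+\eta hn$ and freeze $P$. Then
$$f_\eta|\partial_sz_\eta|=iP(z_\eta)\partial_sz_\eta+2i\partial_s(U_\eta\tau_\eta)$$
has derivative $\partial_s[(Ph+2U\partial_sh)\tau-2U'n]$, while $|\partial_sz_\eta|'=-\kappa h$. An integration by parts gives the first line of (17). The second line comes from the remaining terms of $\mathcal A_\eta$. For (18), use $\int_{\Gamma_\eta}F\,ds=\mu\int_{\Gamma_\eta}U_\eta\omega_\eta\,ds$ instead. ∎

When rewritten in tractions by (5), formula (17) with $N=1$ is the formula of [4].

**Walls of finite dissipation.** On a general channel the products in (18) need not be defined. We replace them by an expression that converges. For $\delta X\in\mathcal X$, let $\theta=\delta Z\circ Z^{-1}$. This field is holomorphic near each wall, with $\theta_z=\delta\varphi$. Put
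$$\mathcal Tv=(\theta\cdot\nabla)v-i(\operatorname{Im}\theta_z)v,\qquad\hat P_0=\hat p_0-i\hat\omega,\qquad\hat g_0=-\hat P_0n.$$
Let $U'=\pm\int_0^1|Z_\zeta|\operatorname{Re}\delta\varphi\,d\xi$ be the derivative of $U$, and let $\Gamma^\varepsilon$ be the union of the two curves $Z^\pm(\{y=\varepsilon\})$.

**Theorem 9.** *For every pumping functional, every $X\in\mathcal O$ and every $\delta X\in\mathcal X$,*
$$J'(X)\delta X=\lim_{\varepsilon\to0}\int_0^T\!\!\int_{\Gamma^\varepsilon}\Big\{U'\sigma+(\omega\hat\omega+\nu u_1)\,\theta\cdot n-\hat g_0\cdot\mathcal Tu-g\cdot\mathcal T\hat u\Big\}\,ds\,dt.\tag{19}$$

*Proof.* Call the inner integral $I(\varepsilon)$. Since $\theta$ is holomorphic and $2\partial u=i\omega$,
$$2\partial(\mathcal Tu)=i(\omega\operatorname{Re}\theta_z+\theta\cdot\nabla\omega)-\theta_{zz}u,$$
and likewise for $\hat u$. Apply (4) between $\Gamma^\varepsilon$ and $\Gamma^a$, using $2\bar\partial\hat P_0=-\nu$ and $\sigma=(\mu g+\hat g_0)\cdot\tau$. The vorticity terms cancel against $\operatorname{div}(\omega\hat\omega\theta)$, which leaves
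$$I(\varepsilon)=I(a)+\sum_\pm\int_{Z(S_a\setminus S_\varepsilon)}e,$$
where
$$\begin{aligned}e={}&-\hat P_0\cdot\theta_{zz}u-P\cdot\theta_{zz}\hat u-U'(\mu P+\hat P_0)\cdot2\partial\tau\\&+\nu\,(2u_1\operatorname{Re}\theta_z-u_2\operatorname{Im}\theta_z+U'\tau_1).\end{aligned}$$

We claim that $|Z_\zeta|^2e\in L^1(S_a)$ depends continuously on $(X,\delta X,t)$. By (13) and its adjoint version, $|Z_\zeta|P$ and $|Z_\zeta|\hat P_0$ are continuous with values in $L^2(S_a)$. The fields $\bar\tau u-U$ and $\bar\tau\hat u-\mu U$ are continuous with values in $H^1(S_a)$, and vanish at $y=0$. Moreover,
$$|Z_\zeta|\,\theta_{zz}u=\delta\varphi_\zeta\,\bar\tau u,\qquad|Z_\zeta|\,2\partial_z\tau=\varphi_\zeta .$$
So (1) handles the first line of $e$, and Lemma 1(a) handles the second.

The term $I(a)$ is continuous by interior regularity. Hence the limit in (19) exists and is continuous in $(X,\delta X)$. The left side is continuous by Theorem 5. It therefore suffices to treat trigonometric polynomials $\varphi^\pm$ and $\delta\varphi^\pm$.

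In that case everything is smooth and we may set $\varepsilon=0$. With $h=\theta\cdot n$ and $\theta_z=\bar\tau\partial_s\theta$, identity (5) gives
$$\mathcal Tu=(\omega+U\kappa)h\tau-U\partial_sh\,n,\qquad\mathcal T\hat u=(\hat\omega+\mu U\kappa)h\tau-\mu U\partial_sh\,n.$$
Thus
$$I(0)=\int_\Gamma\big\{U'\sigma-(\omega\hat\omega+U\kappa\sigma-\nu U\tau_1)h-U(\mu p+\hat p_0)\partial_sh\big\}\,ds.$$
Integrating by parts and using $\partial_s(\mu p+\hat p_0)+\nu\tau_1=\partial_n\sigma$, we obtain (18). ∎

### 3.4. Second derivatives of the pumping functionals

**Boundary-only formula.** Consider smooth walls and the path $z+\eta hn$. On the particles, put $\theta=R_qq'$. Differentiating (3) with the help of (5) shows that $(u',p')$ is a periodic Stokes flow with
$$\begin{aligned}u'&=[U'-(\omega+U\kappa)h]\tau+U\partial_sh\,n&&\text{on }\Gamma,\\ u'&=R_q\dot q'-i\varrho_jc_j'-f_s(\theta\cdot n)\tau&&\text{on }\gamma_j,\end{aligned}\tag{20}$$
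and $q'(0)=0$. It exerts no force or torque on any $\gamma_j$, since these can be computed on a fixed surrounding contour. This linearized problem has the same instantaneous operator as (3).

**Proposition 10.** *Let $U''=\pm\int_{\Gamma^\pm}(\partial_sh)^2ds$ and $\Phi_j=\Phi_{j,0}$. A pumping functional satisfies*
$$J''=\nabla^2G[q'(T),q'(T)]+\int_0^T\Big(\mathcal A^{[2]}-\sum_j\mathcal B^{[2]}_j\Big)dt,\tag{21}$$
*where*
$$\begin{aligned}\mathcal A^{[2]}=\int_\Gamma\Big\{&U''\sigma+2U'(\mu\omega'+h\mathcal N\sigma)+2h(\mu U\mathcal N\omega'-\hat\omega\omega')+U\sigma(\partial_sh)^2\\&-\big[U(\partial_s^2\sigma+\kappa\partial_n\sigma)+\mathcal N(\omega\hat\omega)\big]h^2\Big\}\,ds,\\ \mathcal B^{[2]}_j=\int_{\gamma_j}\Big\{&\big[2(\omega'-2\varrho_j')\hat f_s+\theta\cdot\nabla\Phi_j\big]\theta\cdot n+f_s\hat f_s\,\alpha_j'\,c_j'\cdot\tau\Big\}\,ds+2\varrho_j'\,\mathsf F_j\cdot ic_j'.\end{aligned}$$

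*Proof.* We apply Theorem 8 with $k=2$. The arclength factor is $1-\eta\kappa h+\frac12\eta^2(\partial_sh)^2+O(\eta^3)$. Hence, for smooth $\phi_\eta$,
$$\Big(\int_{\Gamma_\eta}\phi_\eta\Big)''=\int_\Gamma\big\{\phi''+2h\mathcal N\phi'+(\partial_n^2\phi-2\kappa\partial_n\phi)h^2+\phi(\partial_sh)^2\big\}.$$
We use this for $\phi_\eta=\mu\omega_\eta+\hat\omega$, noting that $\partial_n^2\sigma=\kappa\partial_n\sigma-\partial_s^2\sigma$ because $\sigma$ is harmonic.

Next, suppose a component of $\partial\Omega$ moves by $z_\eta=z+\eta\theta+\frac12\eta^2\theta_2+\cdots$. It sweeps area at the rate $\partial_\eta z_\eta\cdot(-i\partial_sz_\eta)\,ds$, so it contributes
$$\int\big\{(2\phi'+\theta\cdot\nabla\phi)\,\theta\cdot n+\phi\,(\theta_2\cdot n-\theta\cdot i\partial_s\theta)\big\}\,ds$$
to $(\int_{\Omega_\eta-\Omega}\phi_\eta)''$. On $\Gamma$, the last parenthesis equals $-\kappa h^2$. On $\gamma_j$, after discarding $q''$, we have $\theta_2=-\alpha_j'^2(z-c_j)$, and it equals $\alpha_j'\,c_j'\cdot\tau$. Inserting these expressions in (15) gives (21). ∎

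By (5), all normal derivatives in (21) reduce to tangential derivatives of pressures. By polarization, the full Hessian for $M$ design parameters needs one adjoint solution and $M$ linearized solutions. Along a path $z+(\eta h+\eta^2h_2+\cdots)n$, one adds $2J'[h_2]$ to (21).

**Structure in the energy norm.**

**Theorem 11.** *For every pumping functional and every $X\in\mathcal O$, there is a compact symmetric form $K$ on $\mathcal X$ such that*
$$J''(X)[\delta X,\delta X]=4\mu T\sum_\pm(\ell^\pm)^2\|\delta\varphi^\pm\|^2+K[\delta X,\delta X].\tag{22}$$
*The Hessian of $|\Sigma|$ is compact.*

*Proof.* A bounded symmetric form is compact if its diagonal values tend to $0$ along every weakly null sequence. Let $\delta X$ run through such a sequence, to which $o(1)$ refers.

*Step 1: weakly continuous terms.* Let $\Lambda$ be a scalar function that is analytic and weakly continuous near $X$. The functions $\eta\mapsto\Lambda(X+\eta\delta X)$ extend holomorphically to a fixed disc with a uniform bound. They converge to $\Lambda(X)$ for real $\eta$. By Vitali's theorem, their derivatives at $0$ tend to $0$.

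This handles $G(q(T))$, $\int C\,dt$ and $|\Sigma|$, and shows that $q'(t)$ and $q''(t)$ tend to $0$. By the chain rule and dominated convergence, it remains to differentiate $W$ at fixed $q$. We use (13), based at $(X,q)$. The same argument gives $\tilde\omega''\rightharpoonup0$, so
$$W''=2\|\tilde\omega'\|_{L^2}^2+o(1).$$

*Step 2: the linearized system.* Put $k=\sum_\pm U\chi^\pm\delta\varphi_\zeta/|Z_\zeta|$. Outside the collars $Z(S_a)$, the coefficients of $L'$ tend to $0$ uniformly. Inside them, (12) gives $|Z_\zeta|L'v=\delta\varphi_\zeta\bar\tau v$.

The functions $y\,\delta\varphi_\zeta$ are bounded and tend to $0$ pointwise. By (1) and dominated convergence,
$$L'u=k+o(1)\ \text{ in }L^2,\qquad\int P\cdot L'v=o(1)\|\nabla v\|_{L^2}\ \text{ uniformly for }v\in\mathcal V.$$
Also $U'\to0$. Differentiating (13), we find that $w=\tilde u'-\sum U'\chi^\pm\tau\in\mathcal V$ satisfies
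$$i\tilde\omega'=2\partial w+k+o(1),\qquad\int(\tilde p'-i\tilde\omega')\cdot2\partial v=o(1)\|\nabla v\|_{L^2}.\tag{23}$$

*Step 3: an approximate solution.* Let
$$w_*=-i\sum_\pm U\chi^\pm y\,\overline{\delta\varphi_\zeta}\;\tau.$$
This field lies in $\mathcal V$, by (1), the Fourier bound $\|y\,\delta\varphi_{\zeta\zeta}\|_{L^2(S)}\le\|\delta\varphi\|$ and the density of polynomials.

By (1), $y|\varphi_\zeta|\to0$ uniformly as $y\to0$. Hence $y\varphi_\zeta\,\delta\varphi_\zeta\to0$ in $L^2(S_{2a})$. Since $2\partial_\zeta y=-i$, identity (2) gives $2\partial w_*=-\bar k+o(1)$. It also gives
$$\int_\Sigma k\cdot2\partial v=\sum_\pm U\int_S\chi^\pm\delta\varphi_\zeta\cdot(2\partial_\zeta+\varphi_\zeta)(\bar\tau v)=o(1)\|\nabla v\|_{L^2}.$$
Here the $\partial_\zeta$ term is integrated by parts, using that $\delta\varphi_\zeta$ is holomorphic, and the other term is estimated by (1).

So $w_*$, with pressure $-2\operatorname{Re}k$ and vorticity $2\operatorname{Im}k$, also satisfies (23). By Lemma 3, $\tilde\omega'=2\operatorname{Im}k+o(1)$. Since $\int_0^1(\delta\varphi_\zeta)^2d\xi=0$, we conclude that
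$$\|\tilde\omega'\|_{L^2}^2=2\sum_\pm U^2\|\delta\varphi\|^2+o(1),$$
which proves (22). ∎

For $\mu>0$, it follows that the Hessian has finite index and nullity. It is coercive on any closed subspace on which it is positive definite.

## 4. Optimal shapes

### 4.1. Regularity

**Theorem 12.** *Let $J$ be a pumping functional with $\mu\ne0$, let $c\in\mathbb R$, and put $\mathcal J=J+c|\Sigma|$. If the derivative of $\mathcal J$ with respect to $(\varphi^+,\varphi^-)$ vanishes at $X\in\mathcal O$, then both walls are real-analytic curves.*

This applies to every stationary point of the augmented Lagrangian of [4]. It also applies to every local minimizer of (11) at which the constraint gradients are linearly independent.

*Proof.* For real $s$, the design $X_s=(b^\pm+s,\varphi^\pm(\cdot+s))$ describes the same walls as $X$. This action is an affine isometry that preserves $\mathcal J$. So $X_s$ satisfies the same stationarity condition.

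Split a design into a low part, made of $b^\pm$ and the Fourier modes $k\le k_0$, and a high part. For large $k_0$, Theorem 11 shows that the Hessian of $\mathcal J$ at $X$ is invertible on the high modes. By the analytic implicit function theorem, the high part of any stationary design near $X$ is a fixed analytic function of its low part.

Now $X_s\to X$ as $s\to0$, and the low part of $X_s$ is analytic in $s$. Hence $s\mapsto X_s$ is analytic near $0$. Its Fourier coefficients $a_ke^{2\pi iks}$ are therefore bounded, uniformly in $k$, on a complex disc. So $a_k$ decays exponentially, and $Z^\pm$ extend holomorphically across $y=0$ with nonzero derivative. ∎

### 4.2. Existence

Let $X_\flat$ be the flat channel $0<x_2<A$, given by $\varphi^\pm=0$, $b^-=0$ and $b^+=-iA$. In this channel $u=-1$, $J_W=0$ and $D=-T$. The displacement in the laboratory frame is $D+T$.

**Lemma 13.** *Let $X_n$ be channels of area $A$ with $b^-=0$ and $\operatorname{Re}b^+=0$. If there are fields $u_n\in u_n^D+H^1_0(\Sigma_n)$ with $\|\nabla u_n\|_{L^2}\to0$, then $X_n\to X_\flat$ in $\mathcal X$.*

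*Proof.* See Appendix A.4. ∎

**Theorem 14.** *Let $N\ge1$ and let $q(0)$ be contact-free in $X_\flat$. There is $\varepsilon_0>0$ such that (11) has a global minimizer whenever $0\le D_0+T<\varepsilon_0$.*

*Proof.* Take the closed ball about $X_\flat$ given by Theorem 5. Reparametrizing each wall, we may assume $\operatorname{Re}b^\pm=0$. By (8) and Lemma 13, there is $\varepsilon_1>0$ such that every feasible design with $J_W<\varepsilon_1$ lies in this ball. The ball is weakly compact, the constraints are weakly continuous on it, and $J_W$ is weakly lower semicontinuous. So a minimizer exists as soon as one feasible design has $J_W<\varepsilon_1$.

To find one, take a large $k\in2\pi\mathbb N$ and consider
$$Z^-=\zeta-i\eta e^{ik\zeta},\qquad Z^+=-(\zeta+b_\eta-i\eta e^{ik\zeta}),$$
with $b_\eta=-iA+O(k\eta^2)$ imaginary and chosen to keep the area. The normal displacement is $\eta h+\eta^2h_2+\cdots$, where $h=\cos kx_1$ and $h_2=O(k)$. By (18), $D'[h_2]=O(k)$.

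We evaluate (21) for $D$ at $X_\flat$, where $\omega=\kappa=\varrho_j=0$ and $\mathsf F_j=-1/N$. Let $d$ be the distance to a wall. The stream functions $U(1+kd)e^{-kd}h$, cut off away from the walls, solve (20) up to errors exponentially small in $k$. So $\omega'=2Uk^2h+o(1)$ on $\Gamma$, and the particle terms are $o(1)$. Thus
$$D''=k^2\int_0^T\!\!\int_\Gamma U\hat\omega\,\big(\tfrac12-4\cos^2kx_1+\sin^2kx_1\big)\,ds\,dt+O(k).$$
The axial force balance gives $\int_\Gamma U\hat\omega\,ds=-1$. By the Riemann–Lebesgue lemma, $D''=Tk^2(1+o(1))$, in agreement with Taylor's law for a waving sheet [16].

Fix $k$ with $D''>0$. Then $D>-T$ at some arbitrarily small $\eta$, while $J_W\to0$ as $\eta\to0$. The intermediate value theorem supplies the required designs. ∎

## 5. Conclusions

The adjoint formula of [4] extends to any number of particles and, for the pumping functionals, to every rectifiable wall of finite dissipation. On smooth walls it is the first of a family of boundary formulas that share one adjoint solution. Formula (21) can be used in Newton methods, and (22) suggests a preconditioner for them.

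All our results assume that no contact occurs on $[0,T]$. Existence is proved only for small displacements, and regularity of a minimizer requires Lagrange multipliers. We leave open the existence of optimal pumps for large displacements.

## Appendix A. Proofs

We use two facts from [5]. On an interval, a unimodular $H^{1/2}$ function has a real $H^{1/2}$ argument, and an integer-valued $H^{1/2}$ function is constant.

### A.1. Proof of Lemma 1

(a) The Lebedev–Milin inequality [10, Ch. 5] states that $\int_0^1|e^\varphi|^2d\xi\le\exp(\sum k|a_k|^2)$. Applied to $r\varphi/2$, it shows that the exponential is bounded on bounded sets. Its Fourier coefficients are polynomials in the $a_k$, so it is holomorphic.

Weak convergence in $\mathcal H$ implies $L^2$ convergence of boundary values. The bound for exponent $2r$ then gives convergence of the exponentials in $L^r$. The remaining claims follow by integration, from $\ell=\int_0^1|e^{\varphi/2}|^2d\xi$, and from $|\Sigma|=-\sum_\pm\int_0^1\operatorname{Im}Z\operatorname{Re}Z_\zeta\,d\xi$.

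(b) These are the mean value inequality on a disc of radius $y$ and Hardy's inequality.

(c) Fix a channel and a small $\epsilon>0$. By (1), there is $y_0$ such that all nearby designs satisfy $y|\varphi_\zeta|\le\epsilon$ on $S_{2y_0}$. Let $\zeta_1,\zeta_2\in\overline{S_{y_0}}$ be at distance $0<d\le y_0$. Integrate $e^\varphi$ along the polygon $\zeta_1,\ \zeta_1+id,\ \zeta_2+id,\ \zeta_2$.

The difference $|\varphi-\varphi(\zeta_1+id)|$ is at most $\epsilon$ on the middle side, and at most $\epsilon(1+\log(d/t))$ at $\zeta_l+it$. Hence
$$\int_{\zeta_1}^{\zeta_2}e^\varphi\,d\zeta=e^{\varphi(\zeta_1+id)}\big(\zeta_2-\zeta_1+O(\epsilon d)\big)\ne0.$$
Away from $y=0$, nearby maps are uniformly $C^1$-close. So they are all injective on balls of a common radius. Uniform closeness keeps more distant points apart, and keeps the two walls apart. ∎

### A.2. Proof of Proposition 2

If $\varphi=\log Z_\zeta\in\mathcal H$, then $|\nabla_\zeta\tau|=|\varphi_\zeta|$ is square integrable, and $U\chi\tau$ is the required field.

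Conversely, rectifiability puts $Z_\zeta$ in the Hardy space of exponent $1$, and the tangent is $Z_\zeta/|Z_\zeta|$ almost everywhere [13, Ch. II]. By assumption this function lies in $H^{1/2}$. It therefore equals $e^{i\operatorname{Im}\psi}w^d$, where $w=e^{2\pi i\zeta}$, $d\in\mathbb Z$ and $\psi\in\mathcal H+i\mathbb R$.

The function $E=(Z_\zeta e^{-\psi})^{1/2}$ has no zeros in $|w|<1$. By Lemma 1(a) it lies in the Hardy space of exponent $1$. On $|w|=1$ we have $E^2w^{-d}=|E|^2$, so $E=w^d\bar E$. Comparing Fourier coefficients shows that $d\ge0$ and that $E$ is a polynomial of degree $d$. Its zeros are symmetric about the circle, so they all lie on it.

By (1), $|\psi|=o(\log(1/y))$. Above a zero of $E$ we would thus have $|Z_\zeta|\le y^{2-o(1)}$. This contradicts Koebe's distortion bound $|Z_\zeta|\ge cy$ for small $y$ [10, Ch. 2]. Hence $E$ is constant and $\varphi\in\mathcal H$. ∎

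### A.3. Proof of Lemma 3

On divergence-free fields in $H^1_0$ we have $\int(\operatorname{curl}v)^2=\int|\nabla v|^2$. By the saddle point theorem [6, Ch. II], it suffices to show that the divergence maps $H^1_0(\Omega)$ onto the mean-zero functions in $L^2(\Omega)$. This is classical on smooth connected domains [11, Ch. III].

Consider a collar $Z(S_a)$. By (1) and (2), the divergence there is equivalent to
$$H^1_0(S_a)\ni v\mapsto\operatorname{div}v+\operatorname{Re}(\varphi_\zeta v)\in L^2(S_a).$$
The first term has closed range of codimension one. The second is compact, by (1) and Rellich's theorem. So the divergence on the collar has closed range. A function orthogonal to this range has zero gradient in $z$, so the range consists of all mean-zero functions.

Finally, $\Omega$ is the union of two collars and a smooth connected domain overlapping both. Any mean-zero function splits into three mean-zero functions supported in these sets. ∎

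### A.4. Proof of Lemma 13

We drop $n$, and put $\epsilon=\|\nabla u\|_{L^2}$ and $\ell=\max\ell^\pm\ge1$. Constants depend only on $A$.

Let $Y:S_m\to\Sigma$ be conformal, sending $y=0$ to $\Gamma^-$. On each horizontal circle $\int Y_\zeta\,d\xi=1$, so $m\le\int_{S_m}|Y_\zeta|^2=A$. The map $M=(Z^-)^{-1}\circ Y$ extends conformally to $|y|<m$ by reflection, with $M_\zeta>0$ on $y=0$. Thus
$$\phi:=\log Y_\zeta=\varphi^-\circ M+\log M_\zeta.\tag{24}$$
Together with the analogous formula at the upper wall, this gives $\phi\in H^1(S_m)$. With $\vartheta=\operatorname{Im}\phi$, the traces of $-u\circ Y$ are $\ell^\pm e^{i\vartheta}$.

*Step 1: the angle has small energy.* Let $w$ be the harmonic extension of these traces, so that $\|\nabla w\|_{L^2}\le\epsilon$. Given $\zeta$, consider the square in the lifted strip that is centred at $\zeta$ and has one side on the nearer boundary line. On this square, the mean value property and the scale-invariant Poincaré and trace inequalities give $\big||w(\zeta)|-\ell^\pm\big|\le C\epsilon$. Both bounds hold on the midline, so $|w|\ge\ell/2$ for small $\epsilon$.

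Write $w=|w|e^{i\beta}$ on the strip. Then $\|\nabla\beta\|_{L^2}\le2\epsilon/\ell$ per period. On each boundary line $\beta-\vartheta$ is a constant in $2\pi\mathbb Z$, so $\beta$ is periodic. The two boundary means of $\vartheta$ coincide by Cauchy's theorem, and those of $\beta$ differ by at most $2\epsilon\sqrt A$. So the two constants agree. Dirichlet's principle gives
$$\|\phi_\zeta\|_{L^2(S_m)}=\|\nabla\vartheta\|_{L^2(S_m)}\le2\epsilon/\ell.$$

*Step 2: the channel is nearly flat.* The function $y\mapsto\int|Y_\zeta|\,d\xi$ is convex, so it is at most $\ell$. On each circle, therefore, $\max|Y_\zeta|\le\ell+\int|Y_\zeta||\phi_\zeta|\,d\xi$. Multiplying by $|Y_\zeta|$ and integrating over $S_m$ yields
$$A\le m\ell^2+2\epsilon\sqrt A.$$
Hence $m\ell^2\ge A/2$ for small $\epsilon$.

Write $\phi=a_0+\phi_1(\zeta)+\phi_2(im-\zeta)$ with $\phi_1,\phi_2\in\mathcal H$. Since $1-e^{-4\pi km}\ge m/C$ for $k\ge1$,
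$$\|\phi_1\|^2+\|\phi_2\|^2\le\frac Cm\|\phi_\zeta\|^2_{L^2(S_m)}\le\frac{4C\epsilon^2}{m\ell^2}\to0.$$
By Lemma 1(a) and $\int Y_\zeta\,d\xi=1$, it follows that $Y_\zeta\to1$ in $L^2$ on each circle, uniformly in $y$. Thus $m\to A$, and the oscillation of $Y-\zeta$ tends to $0$.

*Step 3: convergence of the design.* The bounded harmonic function $\operatorname{Im}(Z^--\zeta)$ vanishes at infinity, and the oscillation of its boundary values tends to $0$. So it tends to $0$ uniformly. Consequently the Dirichlet integral of $\varphi^-$ over $y\ge A/4$ tends to $0$, and $\operatorname{Im}(M-\zeta)\to0$ uniformly.

By reflection, $M_\zeta\to1$ and $M_{\zeta\zeta}\to0$ uniformly on $|y|\le A/2$. By (24), the Dirichlet integral of $\varphi^-$ over $M(S_{A/2})$ tends to $0$, and this set eventually contains $S_{A/4}$. Hence $\|\varphi^-\|\to0$. The same argument at the upper wall gives $\|\varphi^+\|\to0$ and $b^+\to-iA$. ∎
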